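\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath,booktabs,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{Tail counterexamples to H\"ahnle's conjecture on connected layer families in every dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H(d,n)$ be the maximum length of a $d$-dimensional connected layer family on $n$ symbols. These families abstract the graphs of polyhedra and satisfy the Kalai--Kleitman inequality.
For every fixed $d\ge3$, we show that $H(d,n)\ge(3d/2-1-o(1))n$, so H\"ahnle's conjectured bound $d(n-1)$ is valid only for $d\le2$.
For $d=3$, where the leading coefficient was known to lie between $3$ and $4$, we obtain $74/21>7/2$.
The same coefficient is reached in dimension five by families that obey Klee's three-dimensional bound.
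This limits how far the tail bounds of Mizuno and Sukegawa can be improved from the facts underlying their proof.
Our examples are abstract, and are not claimed to come from polyhedra.
\end{abstract}

\section{Introduction}\label{sec:intro}

A $d$-dimensional \emph{layer family} is a sequence of nonempty, pairwise disjoint collections of $d$-element sets of \emph{symbols}.
The collections are its \emph{layers}, and its \emph{length} is their number minus one.
A set is \emph{active} in a layer if some member of that layer contains it.
The family is \emph{connected} if, for every set, the layers in which it is active are consecutive.
Let $H(d,n)$ be the maximum length of a connected $d$-dimensional family on at most $n$ symbols.
This model is due to Eisenbrand, H\"ahnle, Razborov and Rothvo\ss~\cite{EHRR10}.

Write $\Delta(d,n)$ for the largest diameter of a $d$-dimensional polyhedron with $n$ facets.
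It is attained by a simple polyhedron~\cite{KlWa67}.
Identifying each vertex with the set of facets through it, and grouping the vertices by their distance from a fixed one, we get $\Delta(d,n)\le H(d,n)$.

We are concerned with the \emph{tail}, where $d$ is fixed and $n$ is large.
Simplifying work of Gallagher and Kim~\cite{GaKi16}, Mizuno and Sukegawa proved the following.
\begin{thm}[Mizuno and Sukegawa~\cite{MiSu16}]\label{MS}
If $\alpha,k>1$ and $1/\alpha+2^{1-k}\le1$, then $\Delta(d,n)\le\alpha^{d-3}(n-d)^k$ for $n\ge d\ge3$.
\end{thm}\noindent
Two properties of polyhedra are enough for their argument:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] faces have connected graphs, which gives the recursion of Kalai and Kleitman~\cite{KaKl92};
\item[-] Klee's bound $n-3$ holds in dimension three~\cite{Kl66}.
\end{itemize}
The first also gives the bound $H(d,n)\le2^{d-1}(n-d)$, by an argument of Larman~\cite{La70}; see \cite{EHRR10} and \cite[Theorem~2.1]{BeMe26}.

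Gallagher and Kim suggested that a refinement of their tail estimates might reach the bound $d(n-1)$.
H\"ahnle conjectured this bound for connected layer families, even with multisets allowed as members~\cite[Conjecture~3.4]{Sa13}.
Multiset examples attain it, and it holds for $d\le2$.
For $d=3$, the Polymath~3 project left the multiset maximum between $3n-3$ and $4n-4$, and tried without success to decide which is nearer the truth~\cite[Section~3.4]{Sa13}.
We know of no later improvement for $d=3$.
The bibliography of \cite{USO26} lists a recent work, which we have not seen, on superpolynomial diameters of simple polytopes.
Such a bound would refute the conjecture in large dimensions, but it must let $d$ grow with $n$.

We show that the conjecture fails in every dimension $d\ge3$, and that for $d=3$ and large $n$ the truth is nearer to $4n$.
The idea is to send each symbol through many short copies of H\"ahnle's examples, with new neighbours each time.

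\section{Main results}

\begin{thm}\label{Main}
For every fixed $d\ge3$, as $n\to\infty$,
\[ H(d,n)\ge\left(\frac{3d}{2}-1-o(1)\right)n. \]
Moreover, $H(3,n)\ge\left(\frac{74}{21}-o(1)\right)n$.
\begin{proof}
This is proved in Section~\ref{sec:Proof}.
\end{proof}
\end{thm}\noindent
To compare this with Theorem~\ref{MS}, we add Klee's bound to the model.
A \emph{window} of a family is a run of consecutive layers.
The \emph{link} of a set $S$ consists of the sets $F\setminus S$, for members $F\supseteq S$, in the layers where $S$ is active.
A connected family of dimension $d\ge3$ is a \emph{Klee family} if, in the link of each $(d-3)$-set, every window using $m$ symbols has length at most $m-3$.

Let $D(d,n)$ be the maximum length of a $d$-dimensional Klee family on at most $n$ symbols.
In Section~\ref{sec:Tail}, we check that Theorem~\ref{MS} holds for $D$ and that
\begin{equation}\label{eq:upper}
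\Delta(d,n)\le D(d,n)\le2^{d-3}(n-d).
\end{equation}

\begin{cor}\label{Cor}
The following hold.
\begin{itemize}
\item[\rm a)] For each $d\ge3$ and all sufficiently large $n$, $H(d,n)>d(n-1)$.
\item[\rm b)] As $n\to\infty$, we have $D(4,n)=(2-o(1))n$ and
\[ \left(\frac{74}{21}-o(1)\right)n\le D(5,n)\le4(n-5). \]
\item[\rm c)] Let $N(\epsilon)$ be the least nonnegative integer such that $D(5,n)\le(n-5)^{1+\epsilon}$ whenever $n-5\ge N(\epsilon)$.
As $\epsilon\to0$,
\[ \left(\frac{74}{21}-o(1)\right)^{1/\epsilon}\le N(\epsilon)\le\left\lceil4^{1/\epsilon}\right\rceil. \]
\end{itemize}
\begin{proof}
Since $3d/2-1>d$ for $d\ge3$, Theorem~\ref{Main} gives a).
Parts b) and c) are proved in Section~\ref{sec:Tail}.
\end{proof}
\end{cor}\noindent
The estimate for $D(4,n)$ adapts the known two-dimensional example~\cite[Section~3.4]{Sa13}.
The new case is $d=5$, where the two properties above cannot lower Larman's coefficient $4$ by as much as twelve percent.

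\section{Proof of Theorem~\ref{Main}}\label{sec:Proof}

Placing connected families on disjoint symbols one after another gives a connected family.
So one family with $t_0$ layers and $n_0$ symbols yields $H(d,n)+1\ge\lfloor n/n_0\rfloor t_0$, and it suffices to make $t_0/n_0$ large.

We also keep track of a property needed in Section~\ref{sec:Tail}.
Call a family \emph{$\sigma$-wide} if, whenever a set $S$ with $|S|\le d-2$ is active in a layer, there are at least $\sigma+2$ symbols $x\notin S$ such that $S\cup\{x\}$ is active in that layer.

Our first step turns multisets into sets by means of disjoint coverings, a device used in \cite{EHRR10}.
For a set of symbols of the form $(p,a)$ with $a\in\mathbb Z_w$, its \emph{shape} is the multiset of first coordinates.

\begin{lem}\label{lem:blow}
Let $d\ge2$, $h=d^2-1$ and $w>h$.
For each multiset $M$ of size $d$, there are pairwise disjoint collections $C_1(M),\dots,C_{w-h}(M)$ of sets of shape $M$ with the following property.
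Every set whose shape is a proper submultiset of $M$ lies in a member of each $C_j(M)$.
\begin{proof}
The \emph{weight} of a set is the sum of its second coordinates in $\mathbb Z_w$.
For $1\le j\le w-h$, put into $C_j(M)$ all sets of shape $M$ and weight $j$.
Call the other $h$ weights \emph{spare}.

Let $S$ be a $(d-1)$-set whose shape is $M$ with one copy of $p$ removed.
It extends to a set of shape $M$ and any prescribed weight, unless the required symbol $(p,a)$ already belongs to $S$.
Hence $S$ is missed by at most $d-1$ of the collections, and it has at least $h-(d-1)=d(d-1)$ extensions of spare weight.
A $d$-set extends at most $d$ such sets $S$.
By Hall's theorem, we can give each $S$ its own $d-1$ spare extensions.
Add one of them to each collection that misses $S$.

Finally, since $w\ge d$, each smaller set in the statement lies in such an $S$.
\end{proof}
\end{lem}\noindent
The \emph{blow-up} of a connected family of multisets replaces each layer $L$ by the $w-h$ layers $\bigcup_{M\in L}C_j(M)$.
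These layers are pairwise disjoint.
A set of size less than $d$ is active in each of them if its shape is active in $L$, and in none otherwise.
So the blow-up is connected.
It is $(w-d)$-wide, with the required symbols all of the form $(p,a)$ for a single $p$.

From now on, $d\ge3$.
A \emph{pair} of a family is a two-element set that is active in some layer.
A colouring of the symbols is \emph{good} if the two symbols of each pair have different colours, and every colour used occurs in every layer.
We need two well coloured families with few pairs.
They are built from the complete and the injective examples of the Polymath project~\cite[Examples~3.8 and~3.9]{Sa13}.

\begin{lem}\label{lem:pieces}
Let $r\ge d^2$, $t=r^2(r-h)$ and $u=2r^2$.
There are two connected $(r-d)$-wide families, each with $t$ layers and a good colouring, such that, as $r\to\infty$,
\begin{itemize}\setlength{\itemsep}{0pt}
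\item[-] the first, called the \emph{band}, has $(d-1)u$ colours and at most $(\frac12+o(1))tu$ pairs;
\item[-] the second, called the \emph{ride}, has $u$ \emph{clock} colours and $(d-1)u$ \emph{rider} colours. It has at most $(1+o(1))tu$ clock--rider pairs, $o(tu)$ clock--clock pairs, and no rider--rider pairs.
\end{itemize}
\begin{proof}
Put $R=dr$.
In each case we define a family of multisets with layers indexed by $\mathbb Z$, keep the layers $1,\dots,r^2$, and take the blow-up with $w=r$.

\emph{The band.}
Take the multisets of $d$ integers whose largest and smallest elements differ by at most $R$.
The layer of a multiset is its sum.
Given a member containing a nonempty multiset $S$, move its other elements to $\min S$ by unit steps.
Every step gives a member containing $S$ and changes the layer by one, and the final member depends only on $S$.
So the family is connected.

The integer $p$ is active exactly in the layers within $(d-1)R$ of $dp$.
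Give $(p,a)$ the colour $(p\bmod2(d-1)r,\ a)$.
For successive integers $p$ in one residue class, the values $dp$ differ by $2(d-1)R$.
Thus every colour occurs in every layer.
Since $2(d-1)r>R$, no pair is monochromatic.
At most $r^2/d+2R$ integers occur in the layers we keep, so the number of pairs is at most
\[ (r^2/d+2R)(R+1)r^2=(1+o(1))r^5=\left(\tfrac12+o(1)\right)tu. \]

\emph{The ride.}
Use symbols $x_i$ and $y_j$ with $i,j\in\mathbb Z$.
A member consists of one $y_j$ and $d-1$ symbols $x_i$, repetitions allowed, whose indices lie in $[j-R,j+R]$ and differ from one another by at most one.
Its layer is the sum of all $d$ indices.

The $x$-part of a member is determined by the sum of its indices, and the multiplicity of each $x_i$ is a unimodal function of that sum.
Hence a multiset containing some $y_j$ is active in consecutive layers.
Now let $S$ consist of $x$-symbols only, with $x_i\in S$.
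In any member containing $S$, we can move $j$ to $i$ by unit steps.
This joins its layer to the interval of layers of $S\cup\{y_i\}$.
So the family is connected.

The symbol $y_j$ is active exactly in the layers within $(d-1)R$ of $dj$, and $x_i$ is active at least in those within $R$ of $di$.
Give $(y_j,a)$ the rider colour $(j\bmod2(d-1)r,\ a)$, and give $(x_i,a)$ the clock colour $(i\bmod2r,\ a)$.
As before, every colour occurs in every layer.
No member has two $y$-symbols, and $2r>1$, so no pair is monochromatic.
There are at most
\[ (r^2/d+2R)(2R+1)r^2=(1+o(1))tu \]
clock--rider pairs.
Only $O(r^2)$ symbols $x_i$ occur, so there are $O(r^4)=o(tu)$ clock--clock pairs.
\end{proof}
\end{lem}

We next reuse the symbols without ever reusing a pair.
The tool is a standard one from design theory.

\begin{lem}[Wilson~\cite{Wi72}]\label{lem:wilson}
Given $m$ and $v$, the following holds for all sufficiently large primes $q\equiv1\pmod m$.
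For any choice of cosets $K_{ij}$, $1\le i<j\le v$, of the subgroup of index $m$ in $\mathbb F_q^*$, there are $z_1,\dots,z_v\in\mathbb F_q$ with $z_j-z_i\in K_{ij}$ for all $i<j$.
\end{lem}

\begin{lem}\label{lem:lift}
Let $\mathcal F_1,\mathcal F_2,\dots$ be finitely many connected $d$-dimensional families on disjoint symbols, with $T$ layers in total, each with a good colouring from a common set of $Q$ colours.
Suppose that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] the families using any given colour are consecutive;
\item[-] any two colours are the colours of at most $m$ pairs, counted over all the families.
\end{itemize}
Then, for arbitrarily large $q$, there is a connected $d$-dimensional family with $T(q-1)/m$ layers on at most $Qq$ symbols.
\begin{proof}
Take a large prime $q\equiv1\pmod{2m}$.
The subgroup $G$ of index $m$ in $\mathbb F_q^*$ contains $-1$.
Assign a coset of $G$ to each pair, so that pairs with the same two colours receive different cosets.
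Lemma~\ref{lem:wilson} gives a map $\varphi$ from the symbols to $\mathbb F_q$ such that, for every pair $\{x,x'\}$, the difference $\varphi(x)-\varphi(x')$ lies in the assigned coset.
For $\gamma\in G$ and $\xi\in\mathbb F_q$, put
\[ \iota_{\gamma,\xi}(x)=\bigl(\text{colour of }x,\ \xi+\gamma\varphi(x)\bigr). \]
This map is injective on each member, since the colourings are good.

For each $i$ and each $\gamma\in G$, form a \emph{block} of layers.
Its $j$th layer consists of the sets $\iota_{\gamma,\xi}(F)$, where $F$ is in the $j$th layer of $\mathcal F_i$ and $\xi\in\mathbb F_q$.
List the blocks in order of nondecreasing $i$.
The numbers of layers and symbols are as claimed.

If $\mathcal F_i$ uses the colour $c$, then each new symbol $(c,\eta)$ is active in every layer of every block of $\mathcal F_i$.
Otherwise it is active in none of them.
So single symbols are active in consecutive layers.

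Now suppose that $(c,\eta)=\iota_{\gamma,\xi}(x)$ and $(c',\eta')=\iota_{\gamma,\xi}(x')$ for a pair $\{x,x'\}$ of $\mathcal F_i$.
Then
\[ \eta-\eta'=\gamma\bigl(\varphi(x)-\varphi(x')\bigr). \]
The colours $c,c'$ and the coset of $\eta-\eta'$ determine $x$ and $x'$, hence $i$.
The displayed equation then determines $\gamma$, and $\eta$ determines $\xi$.
Therefore an active set of size at least two is the image of a unique active set $S$, under a unique $\iota_{\gamma,\xi}$.
It is active only in one block, and there exactly where $S$ is active.
This proves connectedness and, for sets of size $d$, disjointness of the layers.
\end{proof}
\end{lem}

It remains to arrange bands and rides so that $m$ is small.
Take finitely many \emph{classes} $X$, each consisting of a positive integer number $a_X$ of \emph{units}.
There are two kinds of \emph{items}:
\begin{itemize}\setlength{\itemsep}{0pt}
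\item[-] $[X]$ takes $d-1$ units of $X$;
\item[-] $[X\to Y]$, for $X\ne Y$, takes one unit of $X$ and $d-1$ units of $Y$.
\end{itemize}
A \emph{round} is a nonempty list of items that takes either $0$ or exactly $a_X$ units from each class $X$.
A \emph{schedule} is a sequence of rounds in which the rounds using any given class are consecutive.

\begin{lem}\label{lem:schedule}
Consider a schedule with $s$ rounds.
Suppose that each $[X]$ occurs at most $\kappa a_X^2$ times, and that $[X\to Y]$ and $[Y\to X]$ together occur at most $\kappa a_Xa_Y$ times for all $X\ne Y$.
Then, for every $\sigma$ and every
\[ c<\frac{s}{\kappa\sum_Xa_X}, \]
there is a connected $\sigma$-wide family with at least $c$ times as many layers as symbols.
\begin{proof}
Let $r$ be large, and give each class $X$ its own $a_Xu$ colours.
Replace an item $[X]$ by a band coloured from $X$.
Replace an item $[X\to Y]$ by a ride with clock colours from $X$ and rider colours from $Y$.
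Use new symbols for every item, and disjoint sets of colours for the items of one round.
Taking the union layer by layer turns each round into a connected family with $t$ layers.
Its colouring is good and uses all the colours of the classes involved.

Over the whole schedule, Lemma~\ref{lem:pieces} gives at most $(\kappa a_Xa_Y+o(1))tu$ pairs between distinct classes $X$ and $Y$, and at most $(\kappa a_X^2/2+o(1))tu$ pairs within $X$.

Let $g$ be the number of permutations of the colours that preserve every class.
Replace each round by $g$ consecutive copies on new symbols, recoloured by these permutations.
The pairs are now spread evenly over the $a_Xa_Yu^2$ choices of two colours from $X$ and $Y$, and over the $\binom{a_Xu}{2}$ choices within $X$.
So Lemma~\ref{lem:lift} applies with
\[ T=gst,\qquad Q=u\sum_Xa_X,\qquad m\le(\kappa+o(1))\frac{gt}{u}. \]
The ratio of layers to symbols is at least
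\[ \frac{q-1}{q}\cdot\frac{T}{mQ}\ge\frac{q-1}{q}\cdot\frac{s}{(\kappa+o(1))\sum_Xa_X}, \]
which exceeds $c$ for large $r$ and $q$.

In a band or a ride, the symbols $(p,a)$ with a common $p$ have distinct colours, so their images under each $\iota_{\gamma,\xi}$ are distinct.
Thus the final family is still $(r-d)$-wide.
\end{proof}
\end{lem}

For the first bound of Theorem~\ref{Main}, take classes $A_0,\dots,A_\ell$ of $a=d(d-1)$ units each.
For $i=1,\dots,\ell$ in turn, use
\begin{itemize}\setlength{\itemsep}{0pt}
\item[-] $d$ rounds, each with $d-1$ items $[A_{i-1}\to A_i]$ and $d-1$ items $[A_i\to A_{i-1}]$;
\item[-] then $2(d-1)$ rounds, each with $d$ items $[A_i]$.
\end{itemize}
Every round takes exactly $a$ units from each class it uses.
Each nonzero count in Lemma~\ref{lem:schedule} equals $2a$, so we may take $\kappa=2/a$.
As $\ell\to\infty$,
\[ \frac{s}{\kappa\sum_Xa_X}=\frac{(3d-2)\ell}{2(\ell+1)}\longrightarrow\frac{3d}{2}-1. \]

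For $d=3$, take classes $A_0,\dots,A_\ell$ of $12$ units and $B_1,\dots,B_\ell$ of $6$ units.
For $i=1,\dots,\ell$ in turn, write $A=A_{i-1}$, $B=B_i$, $C=A_i$, and use the following $37$ rounds in order.
\begin{center}
\begin{tabular}{cll}
\toprule
rounds & classes & items in each round\\
\midrule
$6$ & $A,B$ & $6\,[B\to A]$\\
$2$ & $A,B,C$ & $3\,[A\to B]$,\ \ $5\,[A\to C]$,\ \ $2\,[C\to A]$\\
$7$ & $A,B,C$ & $3\,[B]$,\ \ $4\,[A\to C]$,\ \ $4\,[C\to A]$\\
$2$ & $A,B,C$ & $3\,[C\to B]$,\ \ $5\,[C\to A]$,\ \ $2\,[A\to C]$\\
$6$ & $B,C$ & $6\,[B\to C]$\\
$14$ & $C$ & $6\,[C]$\\
\bottomrule
\end{tabular}
\end{center}
Each row takes all the units of the classes listed, and each class is used in consecutive rounds.
The item $[C]$ occurs $84$ times and $[B]$ occurs $21$ times.
There are $42$ items between $A$ and $B$, $42$ between $B$ and $C$, and $84$ between $A$ and $C$.
Since
\[ \frac{84}{12\cdot12}=\frac{21}{6\cdot6}=\frac{42}{12\cdot6}=\frac7{12}, \]
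we may take $\kappa=7/12$.
As $\ell\to\infty$,
\[ \frac{s}{\kappa\sum_Xa_X}=\frac{37\ell}{\frac7{12}(18\ell+12)}\longrightarrow\frac{74}{21}. \]
This completes the proof of Theorem~\ref{Main}.

\section{Comparison with Theorem~\ref{MS} and tail thresholds}\label{sec:Tail}

We begin with the claims about $D$ made before Corollary~\ref{Cor}. The arguments for them are the standard ones, see \cite{EHRR10,Sa13,BeMe26}.

Any two vertices of a simple three-dimensional polyhedron are joined by a path that never returns to a facet it has left~\cite{Kl66}.
Given a window of a three-dimensional face, take such a path in the face from the first layer of the window to the last.
Some subpath crosses the window while staying inside it, and each of its steps brings a new symbol.
So simple polyhedra give Klee families, and $\Delta(d,n)\le D(d,n)$.

Let $d\ge4$.
Windows of Klee families, and links of their symbols, are again Klee families.
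If $n<2d$, the first and last layers share a symbol, whence $D(d,n)\le D(d-1,n-1)$.
If $n\ge2d$, remove the longest initial window and the longest final window that each use at most $\lfloor n/2\rfloor$ symbols.
If any layers remain, extending each of these windows by one layer forces them to share a symbol, and this symbol is active in all the remaining layers.
Hence
\[ D(d,n)\le D(d-1,n-1)+2D\left(d,\lfloor n/2\rfloor\right)+2. \]
These two inequalities and $D(3,n)\le n-3$ are all that the proof in \cite{MiSu16} requires, so Theorem~\ref{MS} holds for $D$.

For the upper bound in \eqref{eq:upper}, use induction on $d$.
Starting at the first layer, cut the family into $b$ windows, each as long as possible subject to having a symbol active throughout.
By maximality, no symbol occurs in three windows, and the symbols of the first layer occur in only one.
If the windows use $n_1,\dots,n_b$ symbols, then $\sum n_i\le2n-d$.
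Passing to a link in each window, the length is at most
\[ \sum_{i=1}^b2^{d-4}(n_i-d)+b-1\le2^{d-3}(n-d)-(b-1)(2^{d-4}d-1)\le2^{d-3}(n-d). \]

We turn to b).
Take a connected $\sigma$-wide family of dimension $d\ge2$, with $T$ layers and $n$ symbols.
Cut it into $\lceil T/\sigma\rceil$ stretches of at most $\sigma$ layers.
For each stretch, take two new symbols and add both to all its members.
The result is connected and has dimension $d+2$.

To see that it is a Klee family, take a window with $j$ layers in the link of a $(d-1)$-set $S$.
We must find $j+2$ symbols in it.
If $S$ has no new symbol, the $j$ layers complete $S$ by $j$ distinct old symbols, and at least two new symbols occur.
If $S$ has a new symbol, then $j\le\sigma$, and the old part of $S$ has size at most $d-2$.
Wideness then supplies $\sigma+2$ symbols.

The new family has $T$ layers and $n+2\lceil T/\sigma\rceil$ symbols.
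Applying this to concatenated copies of the three-dimensional families of Section~\ref{sec:Proof}, and letting $\sigma\to\infty$, gives $D(5,n)\ge(74/21-o(1))n$.
For $D(4,n)$, start instead from all two-element multisets of $\{1,\dots,v\}$, layered by their sum.
The blow-up is $(w-2)$-wide, with $vw$ symbols and $(2v-1)(w-3)$ layers, and we let $v,w\to\infty$.
Together with \eqref{eq:upper}, this proves b).

For c), if $n-5\ge4^{1/\epsilon}$, then $D(5,n)\le4(n-5)\le(n-5)^{1+\epsilon}$.
Conversely, fix $1<\beta<74/21$ and put $m=\lfloor\beta^{1/\epsilon}\rfloor$.
For small $\epsilon$, part b) gives $D(5,m+5)>\beta m\ge m^{1+\epsilon}$.
Hence $N(\epsilon)\ge m+1>\beta^{1/\epsilon}$.

\section{Concluding remarks}

The gap between $74/21$ and $4$ remains open, and our construction gives no new lower bound on $\Delta(d,n)$.
However, the concatenation step at the start of Section~\ref{sec:Proof} does have a counterpart for polyhedra.
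Gluing is known for polytopes~\cite{HoKl98,Sa12} and for the Klee--Walkup polyhedron~\cite{KiSa10}; one cut extends it to all polyhedra.

\begin{obs}
For $n_1,n_2>d\ge2$,
\[ \Delta(d,n_1+n_2-d+1)\ge\Delta(d,n_1)+\Delta(d,n_2)+1. \]
Consequently, $c_d=\lim_{n\to\infty}\Delta(d,n)/n$ exists, and $\Delta(d,n)+1\le c_d(n-d+1)$ for all $n>d$.
\begin{proof}
For $i=1,2$, take a simple polyhedron $P_i$ with $n_i$ facets and with vertices $u_i,v_i$ at distance $\Delta(d,n_i)$.
After exchanging these vertices if necessary, there is a linear function $f$ with bounded sublevel sets on $P_i$ such that $f(u_i)\le f(v_i)<\sup_{P_i}f$.
Indeed, if $P_i$ is unbounded, take $f$ positive on its nonzero recession directions.
If it is bounded, take a nonconstant $f$ with $f(u_i)=f(v_i)$ and choose its sign.

Cut $P_i$ just above $f(v_i)$.
This gives a simple polytope whose top facet $F_i$ contains a neighbour $w_i$ of $v_i$.
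Form the connected sum of the two polytopes at $w_1$ and $w_2$~\cite{HoKl98}, merging $F_1$ with $F_2$, and send the merged facet to infinity.
The resulting polyhedron has at most $n_1+n_2-d+1$ facets.
Its graph consists of subgraphs of the graphs of $P_1$ and $P_2$, joined by the single edge $v_1v_2$.
Since $\Delta(d,n)$ increases with $n$~\cite{KlWa67}, the inequality follows.
For the consequence, apply Fekete's lemma to $m\mapsto\Delta(d,m+d-1)+1$.
\end{proof}
\end{obs}\noindent
Thus, for polyhedra as for layer families, a linear bound on the tail already implies a bound for all $n$ with the same leading coefficient.

\end{document}
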